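\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\Mis}{\mathrm{Mis}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\gw}{\operatorname{gw}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf The Coverage Cost of Covariate Balancing\\ in Conformal Sensitivity Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under unmeasured confounding, a conformal interval for a potential outcome can be
shortened by requiring the unknown weights to balance $K$ functions of the
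covariates. The true weights satisfy these constraints only in expectation, and the
resulting method of Yin, Shi, Wang and Blei has had no coverage guarantee. This paper
determines how much coverage the constraints cost, given $n$ calibration points and a
known propensity score. The method is uniformly asymptotically valid if and only if
$K=o(n)$. For $1\ll K\ll n/\log^2 n$, its worst-case loss of coverage is
asymptotic to $c\sqrt{K/n}$, and we find the constant $c$. Among all choices of $K$
balancing functions, stratification is the worst. Gaussian covariates behave very
differently. With a constant propensity score and a nonconformity score independent of
the covariates, there is a phase transition. Below a critical ratio $K/n=\kappa^*$,
the covariates leave the interval exactly unchanged with probability tending to one.
Above it the interval undercovers, and we derive its limiting coverage.
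\end{abstract}

\section{Introduction}

A patient who is offered knee surgery wants a range for how well he will walk
afterwards. The evidence is a registry in which surgeons selected patients partly for
unrecorded reasons. A conformal sensitivity analysis \cite{yin,jin} gives him an
interval that is valid for a stated strength of this hidden selection. It does so by
maximizing a weighted quantile of past prediction errors over all plausible weights.

The interval can be long, because some of these weights contradict the observed
distribution of the covariates. Yin, Shi, Wang and Blei \cite{yin} therefore proposed
conformalized sharp sensitivity analysis (CSSA), which keeps only the weights that
balance $K$ chosen functions of the covariates. They found that one function helps in
simulations, and suggested that further functions would move the analysis toward the
sharp sensitivity model. Their coverage theorem concerns the unconstrained method only.

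More balance cannot always be better. With $n$ linearly independent constraints on $n$
calibration points, the only calibration weights left are those that assume no
confounding. So how many functions can the analyst balance, and what does each one
cost? We give three answers.

First, we find the exact worst case (Theorem~\ref{thm:sharp}). Take level
$1-\alpha\ge1/2$, sensitivity parameter $\Gamma$, and, for illustration, propensity
score $1/2$. When $1\ll K\ll n/\log^2n$, the lowest coverage over all outcome
distributions, scores and balancing functions is
\[
1-\alpha-(1+o(1))\,(\Gamma-1)\sqrt{\frac{\alpha K}{4\pi\Gamma n}} .
\]
Indicators of $K$ strata attain this value. The main work is to show that no other
functions do worse, even unbounded or heavy-tailed ones.

Second, the square root arises only where the conditional miscoverage is near
$1/(1+\Gamma)$. A score that stays below this level loses $O(K/n+n^{-1/2})$
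(Proposition~\ref{prop:finite}).

Third, for such a score in a Gaussian model, the limiting loss is exactly zero until
$K/n$ reaches a threshold (Theorem~\ref{thm:phase}). With $\alpha=0.1$, $\Gamma=2$ and
propensity score $1/2$, the threshold exceeds $0.45$.

\subsection{Related Work}

\noindent\textbf{Sensitivity analysis.~~}
The marginal sensitivity model (MSM) is due to Tan \cite{tan06}. Conformal intervals
under it \cite{yin,jin} build on weighted conformal prediction \cite{tib,lei}.
Balancing constraints were used to tighten bounds on average effects by Dorn and Guo
\cite{dorn} and by Nie, Imbens and Wager \cite{nie}. Their guarantees are asymptotic,
for a fixed number of features or for cross-fitted quantile estimates. Later work uses
sample splitting \cite{dgk}, sparsity \cite{tan24} or kernels \cite{ish}. We know of no
earlier coverage guarantee for CSSA, and of no exact worst-case constant or phase
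transition for a growing number of balancing constraints.

\medskip\noindent\textbf{Overfitting in quantile regression.~~}
Balancing is dual to quantile regression \cite{dorn}. Bai et al.\ \cite{bai} and Gibbs,
Cherian and Cand\`es \cite{gcc2} study the coverage bias of quantile regression in
proportional dimension. There the response is continuous and the bias appears already
at small aspect ratios. In CSSA the response is an indicator, and what matters is the
training loss. Its population quantile can be non-unique, which produces the square
root. It can also be recovered exactly, which produces a threshold of the kind known
from decoding by linear programming \cite{ct,almt}. Our finite-sample bound combines
jittering \cite{mss} with the count of interpolated points used in \cite{kb,gcc1}.

\medskip\noindent\textbf{Sections of the cube.~~}
Ball \cite{ball} bounded the volume of sections of the cube by the Brascamp--Lieb
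inequality. Alonso-Guti\'errez and Brazitikos \cite{agb} did the same for the Wills
functional and the mean width. We use their computation, together with Vitale's
Gaussian form of the Wills functional \cite{vit}. These results do not apply directly,
because a fitted regression can leave the cube by a large amount on a few coordinates.
The new step in our proof shows that such excursions do not change the constant.

\section{Conformal Sensitivity Analysis with Balancing}

We first recall the sensitivity model. We then define CSSA and its loss of coverage.

\subsection{Problem Setup}

Each unit has covariates $X$, a binary treatment $T$ and potential outcomes
$Y(0),Y(1)$, of which $Y(T)$ is observed. The target is $Y=Y(1)$ for a new unit from
the whole population. The calibration data $(X_i,Y_i)$, $i\le n$, are independent draws
from the law $P$ of $(X,Y)$ given $T=1$. Expectations are under $P$ unless stated
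otherwise.

\begin{assumption}\label{as:main}
The propensity score $e(x)=\Prob(T=1\mid X=x)$ is known, and $\eta<e(x)<1-\eta$ for some
$\eta>0$. The nonconformity score $V(x,y)$ and the balancing functions
$g=(g_1,\dots,g_K)$ are real-valued, measurable and fixed before calibration. Also
$K\le n$ and $g_1\equiv1$.
\end{assumption}

This assumption holds throughout. Fix $\alpha\in(0,1)$ and $\Gamma>1$, and put
\[
a=1-\frac1\Gamma,\quad b=\Gamma-1,\quad
\tau=\frac a{a+b}=\frac1{1+\Gamma},\quad
\sigma=\sqrt{ab}=\frac{\Gamma-1}{\sqrt\Gamma},\quad \mu=\frac{ab}{a+b}.
\]
Write the density ratio $p(y\mid x,T=0)/p(y\mid x,T=1)$ as $1+\xi(x,y)$. The sharp MSM
of \cite{yin} consists of all $\xi$ with
\begin{equation}\label{eq:msm}
-a\le\xi\le b,\qquad \E[\xi(X,Y)\mid X]=0 .
\end{equation}
By Bayes' rule, the target law has density $\omega(x)+\rho(x)\xi(x,y)$ with respect to
$P$, where
\[
\omega(x)=\Prob(T=1)/e(x),\qquad \rho(x)=\{1-e(x)\}\,\omega(x).
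\]
This density lies between $w_{lo}=\omega-a\rho$ and $w_{hi}=\omega+b\rho$. Note that
$\E\omega=1$, $0<\rho\le\omega\le1/\eta$ and $\eta\le w_{lo}\le w_{hi}\le\Gamma/\eta$.

\subsection{The Balanced Predictive Band}

Write $V_i,\omega_i,\rho_i$ for the values at the $i$th calibration point. CSSA
considers weights $w_i=\omega_i+\rho_iz_i$ whose sums of $g$ agree with the inverse
propensity weighted sums. That is, $z$ ranges over
\[
\mathcal F=\Big\{z\in[-a,b]^n:\ \sum_{i=1}^n\rho_iz_i\,g(X_i)=0\Big\}.
\]
This is the constraint in \cite[\S3.5]{yin} on the calibration fold, with the treated
fraction and $\Prob(T=1)$ identified. (The value of this common factor cancels below.)
The band is $\{y:V(x,y)\le\hat Q(x)\}$, where
\[
\hat Q(x)=\max_{z\in\mathcal F,\ w_{lo}(x)\le w_{n+1}\le w_{hi}(x)}
Q_{1-\alpha}\left(\frac{\sum_{i\le n}w_i\delta_{V_i}+w_{n+1}\delta_\infty}
{\sum_{i\le n+1}w_i}\right)
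\]
and $Q_{1-\alpha}$ is the lower $(1-\alpha)$-quantile.

\begin{definition}
The miscoverage $\Mis$ is the supremum, over $\xi$ satisfying \eqref{eq:msm}, of the
probability that an independent target unit has $V(X,Y)>\hat Q(X)$. For a fixed
covariate law and propensity score, $\Loss(n,K)$ is the supremum of $\Mis-\alpha$ over
the law of $Y$ given $X$, the score $V$ and the functions $g_2,\dots,g_K$.
\end{definition}

Adding a constraint can only lower $\hat Q$. So if the constant function is not
balanced, our upper bounds on $\Mis$ hold with $K+1$ in place of $K$.

\section{Coverage of the Balanced Band}

In this section we reduce the loss of coverage to the overfitting of a quantile
regression. We bound it in finite samples, find its exact worst case, and then turn to
Gaussian covariates. All proofs are in the supplementary material.

\subsection{From Balancing Constraints to Quantile Regression}

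For a threshold $v$, let $f_i(v)=\one\{V_i>v\}$ and $m(x,v)=P(V>v\mid X=x)$. Define
\[
h(t)=\max\{bt,-at\},\qquad \chi(m)=\min\{bm,\,a(1-m)\}=\mu-h(\tau-m).
\]
The sample quantities are
\[
L(y)=\max_{z\in\mathcal F}\sum_i\rho_iz_iy_i,\qquad
S(v)=\sum_i\omega_i\{f_i(v)-\alpha\}+L(f(v)).
\]
The population quantities are
\[
M(x,v)=\omega(x)m(x,v)+\rho(x)\chi(m(x,v)),\qquad M(v)=\E M(X,v).
\]
Since $w_{lo}>0$, both $S$ and $M$ are nonincreasing in $v$, and
$0\le M(x,v)\le\omega(x)$.

\begin{lemma}\label{lem:rep}
(i) $\hat Q(x)\le v$ if and only if $S(v)+(1-\alpha)w_{hi}(x)\le0$.
(ii) $L(y)=\min_{\beta\in\R^K}\sum_i\rho_i\,h(y_i-\beta^\top g(X_i))$.
(iii) $\Mis=\E M(X,\hat Q(X))$, where $X$ is independent of the calibration data.
\end{lemma}

Thus $M(v)$ is the worst-case miscoverage of the threshold $v$, and CSSA uses $S(v)/n$
as an estimate of $M(v)-\alpha$. The estimate contains the training loss of a quantile
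regression of $f(v)$ on $g$. Coverage is lost through the optimism of this training
loss,
\[
\Delta(v)=\sum_i\rho_i\chi(m(X_i,v))-\E[L(f(v))\mid X_{1:n}].
\]

\subsection{From Overfitting to a Finite-Sample Guarantee}

\begin{lemma}\label{lem:jitter}
Let $f_i\sim\mathrm{Bernoulli}(m_i)$ be independent, let $\rho_i>0$ be constants, and let
$\mathcal U\subset\R^n$ be a subspace of dimension at most $K$. For every $\theta>0$,
\[
\sum_i\rho_i\chi(m_i)-\E\min_{u\in\mathcal U}\sum_i\rho_ih(f_i-u_i)
\le\frac{\mu K}\theta+\frac{a+b}{4\theta}\sum_i\big(\theta\rho_i-|m_i-\tau|\big)_+^2 .
\]
\end{lemma}

\begin{proposition}\label{prop:finite}
(i) For all $n$ and $K$,
\[
\Mis\le\alpha+\sigma\sqrt{\frac{K\,\E\rho^2}{n}}+\frac{5\Gamma}{\eta\sqrt n}.
\]
(ii) Suppose that some $v_0$ and $\delta>0$ satisfy $M(v_0)\ge\alpha+\delta$ and
$m(X,v_0)\le\tau-\delta$ almost surely. Then $\Mis\le\alpha+C(K/n+n^{-1/2})$, where $C$
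depends only on $\Gamma,\eta,\delta$.
\end{proposition}

No moment condition is placed on $g$. The level $\tau$ is special because, when
$m(x,v)=\tau$, every fitted value in $[0,1]$ has the same expected loss at $x$. The
regression can then follow the noise at no cost.

\subsection{The Exact Worst Case}

The true vector $(\xi(X_i,Y_i))_{i\le n}$ is a random point of the cube $[-a,b]^n$,
whereas CSSA searches a section of the cube of codimension at most $K$. The next result
measures how much the section can miss.

\begin{proposition}\label{prop:geom}
Let $\xi_1,\dots,\xi_n\in[-a,b]$ be independent with mean zero. Let
$\mathcal B=\prod_i[0,\rho_i]$ with $0\le\rho_i\le1/\eta$, and let
$\mathcal U\subset\R^n$ be a subspace of dimension at most $K$. If $n\to\infty$ and
$K\log^2n/n\to0$, then
\[
\E\sup_{y\in\mathcal B}\Big\{\ip\xi y-\max_{z\in[-a,b]^n\cap\mathcal U^\perp}\ip zy\Big\}
\le\sigma\sqrt{\frac{K\sum_i\rho_i^2}{2\pi}}+o(\sqrt{nK}),
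\]
uniformly in $\mathcal U$, the $\rho_i$ and the laws of the $\xi_i$.
\end{proposition}

By Lemma~\ref{lem:jitter}, only the region $A$ where $m(x,v)\approx\tau$ contributes at
this order. This region uses up $\tau\E[w_{hi};A]$ of the miscoverage and
$(1-\tau)\E[w_{lo};A]$ of the coverage. Its size is therefore limited, and we set
\begin{equation}\label{eq:H}
H=\sup\big\{\E[\rho^2;A]:\ \tau\E[w_{hi};A]\le\alpha,\ \
(1-\tau)\E[w_{lo};A]\le1-\alpha\big\},
\end{equation}
where $A$ ranges over measurable sets of covariate values.

\begin{theorem}\label{thm:sharp}
Suppose the law of $X$ has no atoms.
\begin{itemize}
\item[(1)] If $K\to\infty$ and $K\log^2n/n\to0$, then
\[
\Loss(n,K)=(1+o(1))\,\frac{\Gamma-1}{\sqrt\Gamma}\sqrt{\frac{HK}{2\pi n}} .
\]
This value is attained asymptotically by balancing the indicators of $K$ strata.
\item[(2)] There are $c,C>0$, not depending on $n$ or $K$, with
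$\Loss(n,K)\ge c\sqrt{K/n}-C/\sqrt n$ for $2\le K\le n$. Hence
$\limsup_{n}\Loss(n,K_n)\le0$ if and only if $K_n/n\to0$.
\end{itemize}
\end{theorem}

For $e\equiv1/2$ we have $\rho=\tau w_{hi}=(1-\tau)w_{lo}=1/2$. Then $H=\alpha/2$ for
$\alpha\le1/2$, which gives the formula in the introduction.

\subsection{A Phase Transition for Gaussian Covariates}

One of the choices proposed in \cite{yin} is to balance the covariates themselves. We
analyze it when the score has already removed their effect, as an absolute residual
does in a correct homoscedastic model.

\begin{assumption}\label{as:gauss}
The propensity score is constant, so that $\omega=1$ and $\rho=1-e$. Under $P$, $X$ is a
nondegenerate Gaussian vector in $\R^{K-1}$, and $V(X,Y)$ is independent of $X$ with a
continuous distribution. Finally, $m_0:=\alpha/(1+\rho b)<\tau$.
\end{assumption}

Let $f\sim\mathrm{Bernoulli}(m)$ and $N\sim\mathcal N(0,1)$ be independent. Let
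$\mathcal Z_m$ be the set of mean-zero variables $\zeta=\zeta(f,N)\in[-a,b]$, and write
$\|\zeta\|^2=\E\zeta^2$. Define
\begin{align*}
\chi_\kappa(m)&=\max\big\{\E[\zeta f]:\ \zeta\in\mathcal Z_m,\
\E[\zeta N]\ge\sqrt\kappa\,\|\zeta\|\big\},\\
\kappa^*&=\max\big\{(\E[\zeta N])_+^2/\|\zeta\|^2:\ \zeta\in\mathcal Z_{m_0},\
\zeta=b\text{ on }\{f=1\}\big\}.
\end{align*}

\begin{theorem}\label{thm:phase}
Under Assumption~\ref{as:gauss}, let $g(x)=(1,x)$ and $K/n\to\kappa\in(0,1)$.
\begin{itemize}
\item[(1)] $\Mis\to\alpha_\kappa:=m_\kappa+\rho\chi(m_\kappa)$, where $m_\kappa$ is the
unique solution of $m+\rho\chi_\kappa(m)=\alpha$.
\item[(2)] $\alpha_\kappa=\alpha$ for $\kappa\le\kappa^*$, and $\alpha_\kappa>\alpha$ for
$\kappa>\kappa^*$. As $\kappa\to1$, $\alpha_\kappa\to\alpha+\rho\chi(\alpha)$.
\item[(3)] If $\kappa<\kappa^*$, then with probability tending to one the band equals the
band obtained by balancing the constant function alone.
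\item[(4)] With $\varphi$ and $\Phi$ the standard normal density and distribution
function,
\[
0<\frac{(1-m_0)^2}{\tau(1-\tau)}\,
\varphi\Big(\Phi^{-1}\Big(\frac{\tau-m_0}{1-m_0}\Big)\Big)^2
\le\kappa^*\le1-\frac{\Gamma m_0}{1-m_0}<1 .
\]
\end{itemize}
\end{theorem}

Below the threshold, the optimizer gives full weight to every large score and restores
balance using the other points. Above it, the other points are too few. The limit
$\alpha+\rho\chi(\alpha)$ is the miscoverage of a band that ignores confounding. The
range without loss is a property of the balancing functions as well as the score.

\begin{proposition}\label{prop:strata}
Under Assumption~\ref{as:gauss}, let $g$ instead span the indicators of $K$ strata, of
which $K-1$ have probability $1/n$. If $K/n\to\kappa\in(0,1)$, then
$\liminf\Mis\ge\alpha+c\kappa$, where $c>0$ depends only on $\alpha,\Gamma,e$.
\end{proposition}

In particular, the term $K/n$ in Proposition~\ref{prop:finite}(ii) cannot be removed.

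\section{Practical Considerations}

\noindent\textbf{Size of the Effects.~~}
Table~\ref{tab} evaluates our formulas. For example, at $\Gamma=3$ and $K/n=0.01$, the
leading term of the worst-case loss is one percentage point.

\begin{table}[h]
\centering
\caption{Values from Theorems~\ref{thm:sharp} and~\ref{thm:phase} for $\alpha=0.1$ and
$e\equiv1/2$.}\label{tab}
\begin{tabular}{lcccc}
\toprule
$\Gamma$ & 1.5 & 2 & 3 & 4\\
\midrule
Worst-case loss divided by $\sqrt{K/n}$ & 0.036 & 0.063 & 0.103 & 0.134\\
Lower bound on $\kappa^*$ & 0.48 & 0.45 & 0.40 & 0.35\\
Limiting coverage as $\kappa\to1$ & 0.875 & 0.850 & 0.800 & 0.750\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Choice of Score.~~}
For the unconstrained method, the score affects only the length of the band. For CSSA
it also affects validity. Proposition~\ref{prop:finite}(ii) favors scores whose
conditional miscoverage is small at every $x$.

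\medskip\noindent\textbf{Individual Treatment Effects.~~}
The results apply to $Y(0)$ after exchanging the treatment labels. The Bonferroni band
for $Y(1)-Y(0)$ loses at most the sum of the two losses. If $Y(0)$ is a known constant,
the results describe the coverage of the treatment effect exactly.

\section{Discussion}

We found the exact worst-case cost of balancing in conformal sensitivity analysis, and
a Gaussian model in which a positive fraction of $n$ constraints costs nothing.

Three questions remain. We took the propensity score as known, and estimating it will
add an error. The exact constant is proved for $K=o(n/\log^2n)$, although the rate
holds up to $K=n$; we do not know whether the logarithm is needed. Finally,
Proposition~\ref{prop:strata} shows that $\kappa^*$ does not apply to all designs, but
it may extend to other covariates with independent coordinates.

\newpage
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
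\appendix

\section{Proofs of the Finite-Sample Results}

We often use the Efron--Stein bound: a function of independent variables that changes
by at most $c_i$ with its $i$th argument has variance at most $\sum_ic_i^2/4$.

\begin{proof}[Proof of Lemma~\ref{lem:rep}]
(i) Since $g_1\equiv1$, every $z\in\mathcal F$ gives $\sum_{i\le n}w_i=\sum_i\omega_i$. The
weighted quantile is at most $v$ exactly when
$\sum_iw_if_i(v)+w_{n+1}\le\alpha(\sum_i\omega_i+w_{n+1})$. Requiring this for all $z$
and $w_{n+1}$ gives the claim.

(ii) This is linear programming duality, because $h(t)=\max_{-a\le z\le b}zt$ and
$0\in\mathcal F$.

(iii) By \eqref{eq:msm},
$\E[\xi\one\{V>v\}\mid X]=-\E[\xi\one\{V\le v\}\mid X]\le\chi(m(X,v))$. One model attains
this for all $v$ at once. Let $U$ be the randomized upper-tail rank of $V$ given $X$.
It is uniform given $X$, and $\{V>v\}=\{U<m(X,v)\}$ almost surely. Put
\[
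\xi^*=\E\big[b\one\{U<\tau\}-a\one\{U\ge\tau\}\ \big|\ X,V\big].
\]
Then $\xi^*$ satisfies \eqref{eq:msm} and $\E[\xi^*\one\{V>v\}\mid X]=\chi(m(X,v))$. Now
condition on the calibration data and on $X$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:jitter}]
Write $L(y)=\min_{u\in\mathcal U}\sum_i\rho_ih(y_i-u_i)$. For $y\in[0,1]$, let $G_i(y)$ be
the point of $[0,1]$ nearest to $(m_i+\tau)/2+\theta\rho_i(1/2-y)$. With independent
uniform variables $U_i$, put
\[
f_i=\one\{U_i<m_i\},\qquad \tilde f_i=\int_0^1\one\{U_i<G_i(y)\}\,dy .
\]
Then $\Prob(\tilde f_i>y)=G_i(y)$ on $[0,1)$. On $(0,1)$, $\tilde f_i$ has density
$p_i=\theta\rho_i\one\{0<G_i<1\}$. For fixed $U_i$, the difference
$\one\{U_i<G_i(y)\}-f_i$ does not change sign with $y$. Hence
$\E h(\tilde f_i-f_i)=\int_0^1h(G_i-m_i)$. Since $h$ is subadditive,
\begin{equation}\label{eq:j1}
\E L(f)\ge\E L(\tilde f)-\sum_i\rho_i\int_0^1h(G_i-m_i).
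\end{equation}

For $\epsilon>0$, let $\hat u$ be the unique minimizer over $\mathcal U$ of
$\sum_i\rho_ih(\tilde f_i-u_i)+\epsilon|u|^2$. Fix $i$ and the other responses.
Minimizing first over $u$ with $u_i=t$ shows that $\hat u_i$ minimizes
$\psi(t)+\rho_ih(\tilde f_i-t)$, where $\psi$ is strongly convex and does not depend on
$\tilde f_i$. Let $A_i$ minimize $\psi(t)+\rho_iat$ and let $B_i$ minimize
$\psi(t)-\rho_ibt$. (Both are $0$ if $u_i$ vanishes on $\mathcal U$.) Then $A_i\le B_i$,
and $\hat u_i$ is the point of $[A_i,B_i]$ nearest to $\tilde f_i$. Let $\E_i$ and
$\Prob_i$ integrate over $\tilde f_i$ alone. We get
\[
\E_ih(\tilde f_i-\hat u_i)=b\,\E_i(\tilde f_i-B_i)_++a\,\E_i(A_i-\tilde f_i)_+
\ge\int_{[0,1]\setminus[A_i,B_i]}\chi(G_i).
\]
Since $\chi\le\mu$ and $\chi(0)=\chi(1)=0$, we have $\rho_i\chi(G_i)\le\mu p_i/\theta$.
Therefore
\[
\rho_i\E_ih(\tilde f_i-\hat u_i)\ge\rho_i\int_0^1\chi(G_i)
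-\frac\mu\theta\,\Prob_i\big(\hat u_i=\tilde f_i\in(0,1)\big).
\]
Almost surely, at most $K$ indices have $\hat u_i=\tilde f_i\in(0,1)$. Indeed, the
projection of $\mathcal U$ on any $K+1$ coordinates is a Lebesgue null set, and the
corresponding responses have a density on $(0,1)^{K+1}$. Sum over $i$ and let
$\epsilon\downarrow0$. The penalized minimum is bounded and decreases to $L(\tilde f)$,
so
\begin{equation}\label{eq:j2}
\E L(\tilde f)\ge\sum_i\rho_i\int_0^1\chi(G_i)-\frac{\mu K}\theta .
\end{equation}

Finally, $h(t)=\frac{a+b}2|t|+\frac{b-a}2t$ gives
\[
\chi(m)-\chi(G)+h(G-m)=\tfrac{a+b}2\big(|\tau-G|+|G-m|-|\tau-m|\big).
\]
This is $a+b$ times the distance from $G$ to the segment between $m$ and $\tau$. For
$G=G_i(y)$ and $m=m_i$, that distance is at most
$(\theta\rho_i|y-\frac12|-\frac12|m_i-\tau|)_+$. The integral of this bound over
$[0,1]$ is $(\theta\rho_i-|m_i-\tau|)_+^2/(4\theta\rho_i)$. Combining with
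\eqref{eq:j1} and \eqref{eq:j2} proves the lemma.
\end{proof}

The next lemma converts optimism into coverage. Let $\hat v=\min\{v:S(v)\le0\}$ and
$s_0=5\Gamma/(2\eta)$.

\begin{lemma}\label{lem:convert}
(i) Fix $v$. Suppose $\Delta(v)\le\sigma\{K\sum_ir(X_i)^2\}^{1/2}+D$ for a function
$0\le r\le1/\eta$ and a constant $D$. Put $B_v=\sigma(K\E r^2/n)^{1/2}+D/n$. If
$M(v)>\alpha+B_v$, then
\[
\Prob(\hat v\le v)\le\frac{s_0^2}{n\{M(v)-\alpha-B_v\}^2}.
\]
(ii) Let $B,\epsilon\ge0$. Suppose that
$\Prob(\hat v\le v)\le s_0^2/[n\{M(v)-\alpha-B\}^2]+\epsilon$ whenever $M(v)>\alpha+B$.
Then $\Mis\le\alpha+B+2s_0/\sqrt n+\epsilon$.
\end{lemma}

\begin{proof}
(i) By the definition of $\Delta(v)$,
\[
S(v)\ge\{S(v)-\E[S(v)\mid X_{1:n}]\}+\sum_i\{M(X_i,v)-\alpha\omega_i\}-\sigma\sqrt{KZ}-D,
\]
where $Z=\sum_ir(X_i)^2$. The right side has mean at least $n\{M(v)-\alpha-B_v\}$.
Changing one $f_i$ changes $S(v)$ by at most $\Gamma/\eta$, so the first term has
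standard deviation at most $\Gamma\sqrt n/(2\eta)$. The second has standard deviation at
most $\sqrt n/\eta$. For the third, $\Var\sqrt Z\le\Var Z/\E Z\le\eta^{-2}$ unless
$Z\equiv0$. Since $\sigma\le\Gamma$ and $K\le n$, the three standard deviations sum to at
most $s_0\sqrt n$. Apply Chebyshev's inequality to $\{\hat v\le v\}=\{S(v)\le0\}$.

(ii) Lemma~\ref{lem:rep} gives $\hat Q(x)\ge\hat v$, so $\Mis\le\E M(\hat v)$. For $t>0$,
the set $\{v:M(v)>\alpha+B+t\}$ is empty or a lower half-line. The probability that
$\hat v$ lies in it is the supremum of $\Prob(\hat v\le v)$ over its points. This is at
most $\min\{1,s_0^2/(nt^2)\}+\epsilon$. Integrate over $t\in(0,1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
(i) Apply Lemma~\ref{lem:jitter} given $X_{1:n}$, discard $|m_i-\tau|$, and optimize
$\theta$. This gives
\begin{equation}\label{eq:crude}
\Delta(v)\le\sigma\Big(K\sum_i\rho_i^2\Big)^{1/2}\quad\text{for all }v.
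\end{equation}
Use Lemma~\ref{lem:convert} with $r=\rho$ and $D=\epsilon=0$.

(ii) For $v\ge v_0$, Lemma~\ref{lem:jitter} with $\theta=\delta\eta$ gives
$\Delta(v)\le nB$, where $B=\mu K/(\delta\eta n)$. If $B>\delta/2$, the claim is trivial
for large $C$. Otherwise, for $v<v_0$ we have
$\Prob(\hat v\le v)\le\Prob(\hat v\le v_0)\le4s_0^2/(n\delta^2)$. Use
Lemma~\ref{lem:convert} with this value of $\epsilon$.
\end{proof}

\section{Proofs for the Exact Worst Case}

We use two published results.

\emph{Brascamp--Lieb inequality} \cite{ball}. Let $\theta_i$ be unit vectors in a
Euclidean space, and let $c_i>0$ satisfy $\sum_ic_i\theta_i\theta_i^\top=\mathrm{Id}$. Then
for integrable $F_i\ge0$,
\[
\int\prod_iF_i(\ip y{\theta_i})^{c_i}\,dy\le\prod_i\Big(\int_\R F_i\Big)^{c_i}.
\]

\emph{Entropy and chaining} \cite[Theorem 2.6.7 and Corollary 2.2.8]{vw}. Let
$\mathcal T\subset[0,1/\eta]^n$, viewed as a class of functions of the index, be
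VC-subgraph of dimension $O(K)$. Then for $0<\epsilon\le1/\eta$, each subset of
$\mathcal T$ contains a Euclidean $\epsilon\sqrt n$-net of size at most
$(C/\epsilon)^{CK}$. Also, for independent centered $\xi_i\in[-a,b]$,
\[
\E\sup\{\ip\xi{t-t'}:t,t'\in\mathcal T,\ |t-t'|\le\epsilon\sqrt n\}
\le C\epsilon\sqrt{nK\log(C/\epsilon)} .
\]

Write $\gw(\mathcal A)=\E\sup_{t\in\mathcal A}\ip Nt$ for the Gaussian width, where $N$ is a
standard Gaussian vector.

\begin{proof}[Proof of Proposition~\ref{prop:geom}]
Here $C$ depends only on $\Gamma$ and $\eta$. Fix $\epsilon\in(0,1/4)$. The terms
$o(\cdot)$ may depend on $\epsilon$, but not on $\mathcal U$, the $\rho_i$ or the laws of
the $\xi_i$.

\emph{Step 1: reduction to a Gaussian width.}
For $u\in\mathcal U$, let $t(u)$ be the nearest point of $\mathcal B$ and let
$s(u)=u-t(u)$. By duality, the inner maximum in the proposition equals
$\min_{u\in\mathcal U}\sum_ih(y_i-u_i)$. For $y\in\mathcal B$, the numbers $y_i-t_i$ and
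$t_i-u_i$ never have opposite signs. So
\[
h(y_i-u_i)=h(y_i-t_i)+h(t_i-u_i)\ge\xi_i(y_i-t_i)+a|s_i| .
\]
The supremum in the proposition is therefore at most
\[
\Xi=\sup_{u\in\mathcal U}\{\ip\xi{t(u)}-a\|s(u)\|_1\}.
\]
Each $t_i(u)$ is a monotone function of $u_i$, so $t(\mathcal U)$ is VC-subgraph of
dimension $O(K)$. It contains $0$. By chaining and the Efron--Stein bound,
$Z=\sup_u\ip\xi{t(u)}$ satisfies $\E Z^2\le CnK$.

Put $R=\sqrt{nK}/\epsilon$ and $\mathcal T=\{t(u):u\in\mathcal U,\ \|s(u)\|_1\le R\}$. Then
\[
\Xi\le\sup_{t\in\mathcal T}\ip\xi t+(Z-aR)_+,\qquad
\E(Z-aR)_+\le\frac{\E Z^2}{aR}\le C\epsilon\sqrt{nK}.
\]
Let $\mathcal A\subset\mathcal T$ be an $\epsilon\sqrt n$-net with
$\log|\mathcal A|\le CK\log(C/\epsilon)$.

We pass to Gaussian variables by Lindeberg's method \cite{chat}. The function
$x\mapsto\lambda^{-1}\log\sum_{t\in\mathcal A}\exp(\lambda\ip xt)$ is within
$\lambda^{-1}\log|\mathcal A|$ of $\max_{\mathcal A}\ip xt$. Its third partial derivatives
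are bounded by $C\lambda^2$. Replacing the $\xi_i$ one at a time by centered Gaussians of
the same variance changes its mean by at most $C\lambda^2n$. With $\lambda=(K/n)^{1/3}$,
both errors are $o(\sqrt{nK})$. We have $\Var\xi_i\le ab=\sigma^2$, and by Jensen's
inequality raising the variances can only raise the expected maximum. Hence
\begin{equation}\label{eq:step1}
\E\Xi\le\sigma\gw(\mathcal A)+C\epsilon\sqrt{nK\log(C/\epsilon)}+o(\sqrt{nK}).
\end{equation}

\emph{Step 2: the net splits into few pieces that are nearly flat.}
We claim that, for large $n$, there are a subspace $\mathcal W$ of dimension at most $K$
and a partition of $\mathcal A$ into $\exp(o(K))$ pieces such that
\begin{equation}\label{eq:flat}
\dist(t-t',\mathcal W)\le r:=C\sqrt{\epsilon n}\quad\text{for }t,t'\text{ in the same piece.}
\end{equation}

We first remove coordinates of high leverage, in the spirit of \cite{dv}. Let $Q$ be a
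matrix whose columns are an orthonormal basis of $\mathcal U$, with rows $q_i^\top$. For
$I\subset\{1,\dots,n\}$ put
\[
\Sigma_I=n^{-2}\mathrm{Id}+\sum_{i\in I}q_iq_i^\top,\qquad
\gamma=\frac{K\log(1+n^2)}{\epsilon^2n}.
\]
Start with all indices. While some $i\in I$ has $q_i^\top\Sigma_I^{-1}q_i>\gamma$, delete
it. Each deletion multiplies $\det\Sigma_I$ by
$1-q_i^\top\Sigma_I^{-1}q_i\le\exp(-\gamma)$. In total the determinant can fall by a
factor of at most $(1+n^2)^K$. So at most $\epsilon^2n$ indices are deleted.

Let $J$ be the coordinate projection on the final set $I$. Put
$\Lambda=JQ\Sigma_I^{-1}Q^\top J$, and let $\mathcal W$ be its range. Then
$0\preceq\Lambda\preceq J$. The $i$th column $\Lambda_i$ satisfies
$|\Lambda_i|^2\le\Lambda_{ii}\le\gamma$. For $u=Q\beta$ we have
$(J-\Lambda)u=n^{-2}JQ\Sigma_I^{-1}\beta$. The singular values of $JQ\Sigma_I^{-1}$ have
the form $x/(x^2+n^{-2})\le n/2$, so
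\[
|(J-\Lambda)u|\le|u|/(2n)\quad\text{for }u\in\mathcal U.
\]

For each $t\in\mathcal A$, fix $u=t+s\in\mathcal U$ with $\|s\|_1\le R$. Since $R=o(n)$, we
have $|u|\le n$ for large $n$. The vector $\Lambda s$ is a convex combination of the $2n$
points $\pm R\Lambda_i$. By sampling from this combination (Maurey's argument), it is
within $R\sqrt{\gamma/j}$ of an average of $j$ of these points. Let
$j_*=R^2\gamma/(\epsilon^2n)$. If $j_*\le1$, one ball of radius $\epsilon\sqrt n$
contains all the vectors $\Lambda s$. Otherwise take $j=\lceil j_*\rceil\le2j_*$. In both
cases they are covered by a family of such balls whose size has logarithm at most
\[
2j_*\log(2n)=K\cdot\frac{2K\log(1+n^2)\log(2n)}{\epsilon^6n}=o(K).
\]
Partition $\mathcal A$ by assigning each $t$ to a ball containing $\Lambda s$.

Let $t,t'$ be in the same piece, and put $d=t-t'=(u-u')-(s-s')$. Then
$\|d\|_\infty\le1/\eta$. Since $0\preceq J-\Lambda\preceq\mathrm{Id}$,
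\begin{align*}
|(J-\Lambda)d|^2&\le\ip d{(J-\Lambda)d}\\
&=\ip d{(J-\Lambda)(u-u')}-\ip{Jd}{s-s'}+\ip d{\Lambda(s-s')}
\le(\sqrt n+2R+2\epsilon n)/\eta .
\end{align*}
Also $|d-Jd|^2\le\epsilon^2n/\eta^2$. So $|d-\Lambda d|^2\le C\epsilon n$ for large $n$,
which proves \eqref{eq:flat}.

\emph{Step 3: the width of one piece.}
Let $\mathcal A'$ be a piece and fix $t_0\in\mathcal A'$. Let $\mathcal C$ be the orthogonal
projection of $\mathcal A'-t_0$ on $\mathcal W$. By \eqref{eq:flat} and the Gaussian maximal
inequality,
\begin{equation}\label{eq:piece}
\gw(\mathcal A')\le\gw(\mathcal C)+r\sqrt{2\log|\mathcal A|}.
\end{equation}
Each point of $\mathcal C$ has norm at most $\sqrt n/\eta$. It also lies within $r$ of the
box $\mathcal B-t_0=\prod_iI_i$, where $I_i$ is an interval of length $\rho_i$. Let
$k=\dim\mathcal W$ and $\lambda>0$. Jensen's inequality and completing the square give
\begin{align*}
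\exp\Big\{\lambda\gw(\mathcal C)-\frac{\lambda^2n}{2\eta^2}\Big\}
&\le\E\exp\max_{x\in\mathcal C}\Big\{\lambda\ip Nx-\frac{\lambda^2|x|^2}2\Big\}\\
&=(2\pi)^{-k/2}\int_{\mathcal W}\exp\{-\dist(y,\lambda\mathcal C)^2/2\}\,dy .
\end{align*}
For $0<\nu\le1/2$, the triangle inequality and $(p+q)^2\le p^2/(1-\nu)+q^2/\nu$ give
\[
\dist(y,\lambda\mathcal C)^2\ge(1-\nu)\sum_i\dist(y_i,\lambda I_i)^2-\lambda^2r^2/\nu .
\]
Write the projection of the $i$th coordinate vector on $\mathcal W$ as
$\sqrt{c_i}\,\theta_i$ with $|\theta_i|=1$, and drop the terms with $c_i=0$. Then
$\sum_ic_i\theta_i\theta_i^\top$ is the identity on $\mathcal W$, $\sum_ic_i=k$, and
$y_i=\sqrt{c_i}\ip y{\theta_i}$ for $y\in\mathcal W$. Apply the Brascamp--Lieb inequality to
\[
F_i(x)=\exp\Big\{-\frac{1-\nu}2\dist\big(x,\lambda I_i/\sqrt{c_i}\big)^2\Big\},\qquad
\int F_i=\sqrt{\frac{2\pi}{1-\nu}}+\frac{\lambda\rho_i}{\sqrt{c_i}} .
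\]
Take logarithms, and use $\log x\le x-1$ and $(1-\nu)^{-1/2}\le1+\nu$. This yields
\[
\lambda\gw(\mathcal C)\le\frac{\lambda^2n}{2\eta^2}+\frac{\lambda^2r^2}{2\nu}+K\nu
+\frac\lambda{\sqrt{2\pi}}\sum_i\rho_i\sqrt{c_i}.
\]
By Cauchy--Schwarz, $\sum_i\rho_i\sqrt{c_i}\le(K\sum_i\rho_i^2)^{1/2}$. Choose
$\nu=\sqrt\epsilon$ and $\lambda=\epsilon^{1/4}\sqrt{K/n}$. With \eqref{eq:piece}, we
obtain
\[
\gw(\mathcal A')\le\sqrt{\frac{K\sum_i\rho_i^2}{2\pi}}+C\epsilon^{1/4}\sqrt{nK}.
\]

\emph{Step 4: combining the pieces.}
The maximum of $\ip Nt$ over a piece is a $(\sqrt n/\eta)$-Lipschitz function of $N$.
There are $\exp(o(K))$ pieces. By Gaussian concentration, $\gw(\mathcal A)$ exceeds the
largest width of a piece by at most $o(\sqrt{nK})$. Insert this in \eqref{eq:step1}, let
$n\to\infty$, and then let $\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Since $X$ has no atoms, $H>0$.

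\emph{Upper bound.} Fix $\delta>0$ and let $A_v=\{x:|m(x,v)-\tau|\le\delta\}$. In
Lemma~\ref{lem:rep}(ii), split the sum according to whether $X_i\in A_v$. Minimizing the
two parts separately can only lower it. Condition on $X_{1:n}$.

Outside $A_v$, Lemma~\ref{lem:jitter} with $\theta=\delta\eta$ bounds the optimism by
$\mu K/(\delta\eta)=o(\sqrt{nK})$. Inside $A_v$, apply Proposition~\ref{prop:geom} with
side lengths $\rho_i'=\rho_i\one\{X_i\in A_v\}$ and
\[
\mathcal U=\{(\rho_i'\,\beta^\top g(X_i))_i:\beta\in\R^K\},\qquad
y_i=\rho_i'f_i(v),\qquad\xi_i=\xi^*(X_i,Y_i).
\]
Here $\xi^*$ is the model from the proof of Lemma~\ref{lem:rep}, so the conditional mean
of $\xi_iy_i$ is $\rho_i'\chi(m(X_i,v))$. Thus
\begin{equation}\label{eq:local}
\Delta(v)\le\sigma\Big\{\frac K{2\pi}\sum_i\rho_i^2\one\{X_i\in A_v\}\Big\}^{1/2}
+o(\sqrt{nK}).
\end{equation}
The remainder is deterministic and uniform in $v$, $V$, $g$ and the outcome law.

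Suppose first that $|M(v)-\alpha|\le\delta$. As a function of $m(x,v)$, $M(x,v)$ is
$(\Gamma/\eta)$-Lipschitz. At $m(x,v)=\tau$, we have $M(x,v)=\tau w_{hi}(x)$ and
$\omega(x)-M(x,v)=(1-\tau)w_{lo}(x)$. Both $M(x,v)$ and $\omega(x)-M(x,v)$ are always
nonnegative, and their means are $M(v)$ and $1-M(v)$. So $A_v$ satisfies the constraints
in \eqref{eq:H} up to $C\delta$. Since $w_{lo}\ge\eta$, removing from $A_v$ a subset of
probability $\min\{P(A_v),C'\delta\}$ makes it feasible. Hence
$\E[\rho^2;A_v]\le H+C\delta$. By \eqref{eq:local}, Lemma~\ref{lem:convert}(i) applies
with
\[
B_v\le B:=\sigma\sqrt{\frac{(H+C\delta)K}{2\pi n}}+o(\sqrt{K/n}).
\]
If instead $M(v)>\alpha+\delta$, then \eqref{eq:crude} and Lemma~\ref{lem:convert}(i) give
$\Prob(\hat v\le v)\le4s_0^2/(n\delta^2)$ for large $n$. Lemma~\ref{lem:convert}(ii) now
gives $\Loss(n,K)\le B+O(n^{-1/2})$. Use $K\to\infty$ and let $\delta\to0$.

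\emph{Lower bound.} Take a set $A$ of positive probability that satisfies both
constraints in \eqref{eq:H} strictly, and put $H_A=\E[\rho^2;A]$. By shrinking a nearly
optimal set, we can make $H_A$ as close to $H$ as we wish. Constants may now depend on
$A$. Split $A$ into $A_1,\dots,A_{K-1}$ with $\E[\rho^2;A_k]=H_A/(K-1)$, and put
$A_K=A^c$. Let $g$ span the indicators of these $K$ sets.

Take $V(x,y)=|y|$. On $A$, let $Y$ be uniform on $(2,3)$ with probability $\tau$, and
uniform on $(0,1)$ otherwise. On $A^c$, let $Y$ be uniform on $(1,2)$. For $v\in[1,2]$
we have $m(x,v)=\tau$ on $A$ and $m(x,v)=2-v$ on $A^c$. So $M$ is continuous on $[1,2]$,
and
\[
M(2)=\tau\E[w_{hi};A]<\alpha<1-(1-\tau)\E[w_{lo};A]=M(1).
\]
The linear program separates over the strata:
\[
L(f)=\sum_{k=1}^K\min\Big\{b\sum_{X_i\in A_k}\rho_if_i,\ \
a\sum_{X_i\in A_k}\rho_i(1-f_i)\Big\}.
\]
By Jensen's inequality, the last term has mean at most $n\E[\rho;A^c]\,\chi(2-v)$. For
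$k<K$, the $k$th term is $b\sum_{X_i\in A_k}\rho_if_i-(Z_k)_+$, where
\[
Z_k=\sum_i\rho_i\{bf_i-a(1-f_i)\}\one\{X_i\in A_k\}
\]
does not depend on $v\in[1,2]$. Therefore
\[
\E S(v)\le n\{M(v)-\alpha-D_n\},\qquad D_n=\frac1n\sum_{k<K}\E(Z_k)_+ .
\]
Each $Z_k$ is a sum of independent, bounded, centered terms, with variance
$\varsigma^2=\sigma^2nH_A/(K-1)$. If $K/n\to0$, the central limit theorem in
Wasserstein distance gives $\E(Z_k)_+=\varsigma/\sqrt{2\pi}+O(1)$, uniformly in $k$. Under
the conditions of part (1), this means
\[
D_n=(1+o(1))\,\sigma\sqrt{H_AK/(2\pi n)} .
\]
For any $2\le K\le n$, we have $\E Z_k^4\le3\varsigma^4+C\varsigma^2\le C\varsigma^4$.
H\"older's inequality then gives $\E|Z_k|\ge c\varsigma$, so $D_n\ge c\sqrt{K/n}$.

It remains to pass to coverage. Let $v^+=\inf\{v:S(v)\le-\Gamma/\eta\}$. By
Lemma~\ref{lem:rep}, $\hat Q(x)\le v^+$ and $\Mis\ge\E M(v^+)$. The formula for $L$ shows
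that $S(v)$ has bounded differences in the pairs $(X_i,Y_i)$, so $\Var S(v)\le Cn$. Put
$D=\min\{D_n,M(1)-\alpha\}$. For $2\Gamma/(\eta n)\le t\le\alpha+D-M(2)$, choose
$v\in[1,2]$ with $M(v)=\alpha+D-t$. Then $\E S(v)\le-nt$, and
\[
\Prob\{M(v^+)<\alpha+D-t\}\le\Prob\{S(v)>-\Gamma/\eta\}\le C/(nt^2).
\]
For larger $t$ the probability is at most $C/n$, by monotonicity. Integrating over $t$
gives $\Mis\ge\alpha+D-C/\sqrt n$. This proves the lower bounds in both parts. The last
sentence of part (2) follows with Proposition~\ref{prop:finite}(i).
\end{proof}

\section{Proofs for the Phase Transition}

We use the following case of \cite[Theorem I]{almt}. Let $\mathcal C_n\subset\R^n$ be closed
convex cones, and let $d_n$ be the mean squared norm of the projection of a standard
Gaussian vector on $\mathcal C_n$. Let $\mathbf G$ be a standard Gaussian matrix with $n$
columns and $(\kappa+o(1))n$ rows. Then
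$\Prob(\mathcal C_n\cap\ker\mathbf G\ne\{0\})$ tends to $1$ if $\liminf d_n/n>\kappa$, and to
$0$ if $\limsup d_n/n<\kappa$.

Let $\mathcal P$ be a polytope not containing $0$. Its cone meets $\ker\mathbf G$
nontrivially exactly when $\mathcal P$ meets $\ker\mathbf G$. For this cone,
\begin{equation}\label{eq:dim}
d_n/n=\E\Psi(\mathcal P)^2,\qquad
\Psi(\mathcal P)=\max_{z\in\mathcal P}\frac{\ip{N^{(n)}}z_+}{\sqrt n\,|z|},
\end{equation}
where $N^{(n)}$ is standard Gaussian in $\R^n$. A supremum over an empty set is taken to
be $0$. The variables $\Psi^2\le|N^{(n)}|^2/n$ are uniformly integrable.

\begin{proof}[Proof of Theorem~\ref{thm:phase}]
The set $\mathcal Z_m$ is weakly compact in $L^2$. The functional
$\zeta\mapsto\E[\zeta N]-\sqrt\kappa\|\zeta\|$ is concave and weakly upper
semicontinuous. It follows that the maxima defining $\chi_\kappa$ and $\kappa^*$ are
attained.

Order the units by decreasing score. Given $\sum_iz_i=0$, the remaining constraints are
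equivalent to $\mathbf Gz=0$. Here $\mathbf G$ is the $(K-1)\times n$ matrix of
standardized covariates, which is standard Gaussian and independent of the scores. Put
\[
L_j=\max\Big\{z_1+\dots+z_j:\ z\in[-a,b]^n,\ \sum_iz_i=0,\ \mathbf Gz=0\Big\}.
\]
The increments of $j+\rho L_j$ lie in $[1-\rho a,1+\rho b]$, and $1-\rho a>0$. By
Lemma~\ref{lem:rep}(i), for large $n$, $\hat Q$ is the $\hat\jmath$th largest score, where
\begin{equation}\label{eq:jhat}
\hat\jmath=\min\{j:\ j+\rho L_j+(1-\alpha)w_{hi}>\alpha n\}.
\end{equation}
By Lemma~\ref{lem:rep}(iii) and the Glivenko--Cantelli theorem,
\begin{equation}\label{eq:misj}
\Mis=\E\{\hat\jmath/n+\rho\chi(\hat\jmath/n)\}+o(1).
\end{equation}

\emph{Part (1).} We show that $L_{\lfloor mn\rfloor}/n\to\chi_\kappa(m)$ in probability
for each $m\in(0,1)$. For $\ell>0$, define
\begin{align*}
\mathcal P_n(\ell)&=\Big\{z\in[-a,b]^n:\ \sum_iz_i=0,\ \sum_{i\le mn}z_i\ge\ell n\Big\},\\
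\psi(\ell)&=\sup\big\{(\E[\zeta N])_+/\|\zeta\|:\ \zeta\in\mathcal Z_m,\
\E[\zeta f]\ge\ell\big\}.
\end{align*}
Realize $(f,N)$ on $[0,1]$, with $f=\one_{[0,m)}$ and with $N$ increasing on each of
$(0,m)$ and $(m,1)$. Identify vectors with step functions on $n$ equal intervals. The
polytope $\mathcal P_n(\ell)$ is invariant under permutations within the blocks $i\le mn$
and $i>mn$. So in \eqref{eq:dim} we may sort $N^{(n)}$ within each block. After sorting,
$\epsilon_n=\|N^{(n)}-N\|\to0$ in probability, by the $L^2$ convergence of empirical
quantile functions.

Each $z\in\mathcal P_n(\ell)$ is an element of $\mathcal Z_m$ with $\E[zf]\ge\ell-b/n$.
Conversely, take $\zeta\in\mathcal Z_m$ with $\E[\zeta f]\ge\ell+b/n$ and average it over
the steps. The result lies in $\mathcal P_n(\ell)$, has no larger norm, and has the same
inner product with $N^{(n)}$. Hence
\begin{equation}\label{eq:sandwich}
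\psi(\ell+b/n)-\epsilon_n\le\Psi(\mathcal P_n(\ell))\le\psi(\ell-b/n)+\epsilon_n .
\end{equation}

Let $0<\ell<\ell'<\chi_\kappa(m)$. Since $\kappa<1$, a small multiple of a symmetric
truncation of $N$ lies in $\mathcal Z_m$ and satisfies
$\E[\zeta N]>\sqrt\kappa\|\zeta\|$. Mixing a little of it into a maximizer for
$\chi_\kappa(m)$ shows, by concavity, that $\psi(\ell')>\sqrt\kappa$. By \eqref{eq:dim}
and \eqref{eq:sandwich}, $L_{\lfloor mn\rfloor}\ge\ell n$ with probability tending to one.

Now let $\ell>\ell'>\chi_\kappa(m)$. Then $\psi(\ell')<\sqrt\kappa$. Otherwise a weak
limit of a maximizing sequence would be feasible for $\chi_\kappa(m)$ with value at least
$\ell'$. So $L_{\lfloor mn\rfloor}<\ell n$ with probability tending to one. As $L_j\ge0$,
the convergence follows.

The limit $m+\rho\chi_\kappa(m)$ inherits the bounds on increments, so it is continuous
and strictly increasing. It runs from $0$ to $1$, because $0\le\chi_\kappa\le\chi$. Hence
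$m_\kappa$ is well defined and $\hat\jmath/n\to m_\kappa$ in probability. Apply
\eqref{eq:misj}.

\emph{Part (2).} The strictly increasing function $m+\rho\chi(m)$ equals $\alpha$ at
$m_0$. Since $\chi_\kappa\le\chi$, we have $m_\kappa\ge m_0$ and $\alpha_\kappa\ge\alpha$,
with equality exactly when $\chi_\kappa(m_0)=bm_0$. This happens exactly when some
feasible $\zeta$ equals $b$ on $\{f=1\}$, that is, when $\kappa\le\kappa^*$.

For $\zeta\in\mathcal Z_m$, Bessel's inequality for the orthogonal pair $N$ and $f-m$ gives
\begin{equation}\label{eq:bessel}
(\E[\zeta N])^2+\frac{(\E[\zeta f])^2}{m(1-m)}\le\|\zeta\|^2\le ab .
\end{equation}
So $\chi_\kappa(m)\le\sigma\sqrt{1-\kappa}/2$, and $m_\kappa\to\alpha$ as $\kappa\to1$.

\emph{Part (3).} With the constant alone, $L_j$ is replaced by $n\chi(j/n)\ge L_j$. The
index \eqref{eq:jhat} is then a deterministic $j_0\le\hat\jmath$, with $j_0/n\to m_0<\tau$.
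It suffices to show that $L_{j_0}=bj_0$ with probability tending to one. This is the
event that $\ker\mathbf G$ meets
\[
\mathcal P_n=\Big\{z\in[-a,b]^n:\ \sum_iz_i=0,\ z_i=b\text{ for }i\le j_0\Big\}.
\]
Let $\zeta$ attain $\kappa^*$. Average $\zeta(0,\Phi^{-1}(\cdot))$ over $n-j_0$ equal
intervals to define the last $n-j_0$ coordinates. Their mean is
$-bm_0/(1-m_0)\in(-a,0)$, while the required mean is $-bj_0/(n-j_0)$. Mixing with the
constant $b$ or $-a$, with weight $o(1)$, removes the difference. Use this vector in
\eqref{eq:dim}, with the second block of $N^{(n)}$ sorted. It gives
$\Psi(\mathcal P_n)\ge\sqrt{\kappa^*}-o_P(1)$. Hence $\liminf d_n/n\ge\kappa^*>\kappa$.

\emph{Part (4).} The upper bound is \eqref{eq:bessel} with $\E[\zeta f]=bm_0$ and
$b/a=\Gamma$. For the lower bound, put $p=(\tau-m_0)/(1-m_0)$. Let $\zeta=b$ if $f=1$ or
$N>\Phi^{-1}(1-p)$, and let $\zeta=-a$ otherwise. Then $\Prob(\zeta=b)=\tau$, so
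$\E\zeta=0$ and $\|\zeta\|^2=(a+b)^2\tau(1-\tau)$. Also
$\E[\zeta N]=(1-m_0)(a+b)\varphi(\Phi^{-1}(p))$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:strata}]
Equations \eqref{eq:jhat} and \eqref{eq:misj} still hold, with $L_j$ defined by the new
constraints. A unit that is alone in its stratum must have $z_i=0$. The number of such
units has mean $(q+o(1))n$, where $q=\kappa\exp(-1)$, and it has variance $O(n)$. The
scores are independent of the strata, so
$L_{\lfloor mn\rfloor}/n\le bm(1-q)+o_P(1)$. Therefore $\hat\jmath/n\ge m'-o_P(1)$, where
$m'=\alpha/\{1+\rho b(1-q)\}$. By \eqref{eq:misj},
\[
\liminf\Mis\ge\alpha+(1-\rho a)(m'-m_0)
\ge\alpha+\frac{(1-\rho a)\,\alpha\rho b}{(1+\rho b)^2}\,q .\qedhere
\]
\end{proof}

\end{document}
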